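\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\setlist[enumerate]{label=(\roman*)}

\title{Spurious local minima and trapped gradient flows\\
caused by smoothing the ReLU activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dereich, Do, Jentzen, and Weber described the gradient used to train a ReLU network as the
pointwise limit of the gradients obtained with continuously differentiable approximations of the
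activation. We show that this description does not extend from gradients to training. We construct
a network with three hidden neurons and an open set of least squares problems with weight decay for
which \emph{every} smoothing of the ReLU produces local minimizers that converge to a point which is
not Clarke critical. No convexity, monotonicity, scaling form, or rate is assumed. For a class that
includes softplus, GELU, and SiLU, these spurious minima come with a trap whose basin does not
shrink: from a fixed open set of initial values all smoothed gradient flows stall forever, whereas
all ReLU flows lower the objective further by a fixed amount in a fixed time. A second example gives
stalling for arbitrarily long times without regularization. Both examples have two hidden layers,
and we show that one hidden layer is not enough for such spurious minima.
\end{abstract}

\tableofcontents

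\section{Introduction}

Artificial neural networks (ANNs) with the rectified linear unit (ReLU) activation
$A_0(t)=t_+=\max\{t,0\}$ are trained by gradient methods, although the objective function
$\cL_{A_0}$ has no gradient at some parameters. A natural remedy is to replace $A_0$ by functions
$A_n\in C^1(\R,\R)$ and to let $n$ tend to infinity. Dereich, Do, Jentzen, and Weber
\cite[Theorems~1.1 and~3.14]{DDJW} justified this remedy at each fixed parameter. Suppose that $A_n$
and $A_n'$ are locally bounded uniformly in $n$ and that at each point they eventually agree with
$A_0$ and $\mathbf 1_{(0,\infty)}$. Then $\nabla\cL_{A_n}(\theta)$ converges to the output
$\cG(\theta)$ of backpropagation, and $\cG(\theta)$ is a limiting Fr\'echet subgradient of
$\cL_{A_0}$.

In training, the parameter depends on $n$. One would therefore like to know that local minimizers of
$\cL_{A_n}$ accumulate only at critical points of $\cL_{A_0}$, and that gradient flows of $\cL_{A_n}$
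approximate gradient flows of $\cL_{A_0}$. Since there is much freedom in choosing $A_n$, one might
expect at least some choice to work. In this article we show that the first property fails for all
smoothings at once, and that the second fails for all the usual ones.

To state the result we fix some terms. A \emph{smoothing} is a sequence
$(A_n)_{n\in\N}\subseteq C^1(\R,\R)$ such that $A_n\to A_0$ locally uniformly on $\R$ and
$A_n'\to A_0'$ locally uniformly on $\R\setminus\{0\}$. We call it \emph{regular} if for all $n$
\begin{equation}\label{eq:regular}
 |A_n'|\le 10\qquad\text{and}\qquad \min\{\max\{A_n',0\},1\}\ \text{ is nondecreasing}.
\end{equation}
We write $\partial F$ for the Clarke subdifferential of a locally Lipschitz function
$F\colon\R^d\to\R$. A \emph{gradient flow} of $F$ is a locally absolutely continuous curve
$\Theta\colon[0,\infty)\to\R^d$ with $\dot\Theta_t\in-\partial F(\Theta_t)$ for almost all $t$. For
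the objectives below such flows exist from every initial value. They need not be unique, and our
statements concern all of them.

\begin{theorem}\label{thm:main}
For $A\in C(\R,\R)$, $\theta=(w_1,w_2,\beta,m,m',b,b',c,c',c_0)\in\R^{10}$, and $x\in\R^2$ let
\begin{equation}\label{eq:net1}
 \cN_A^\theta(x)=c\,A(mh+b)+c'A(m'h+b')+c_0,\qquad h=A(\langle w,x\rangle+\beta),
\end{equation}
and for $\lambda>0$ and a data set $(x_j,y_j)_{j=1}^6\in(\R^2\times\R)^6$ let
\begin{equation}\label{eq:risk1}
 \textstyle\cL_A(\theta)=\frac12\sum_{j=1}^6\bigl(\cN_A^\theta(x_j)-y_j\bigr)^2
 +\frac\lambda2\|\theta\|^2 .
\end{equation}
Then for every sufficiently small $\lambda>0$ there is a non-empty open set of data sets, for each
of which there exist $\theta^*\in\R^{10}$, a non-empty open set $U\subseteq\R^{10}$, and
$T,\Delta>0$ such that
\begin{enumerate}
\item\label{it:relu} $0\notin\partial\cL_{A_0}(\theta^*)$, and every gradient flow $\Theta$ of
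$\cL_{A_0}$ with $\Theta_0\in U$ satisfies
\[ \cL_{A_0}(\Theta_t)\le\cL_{A_0}(\theta^*)-\Delta\qquad\text{for all }t\ge T, \]
\item\label{it:min} for every smoothing $(A_n)$ the functions $\cL_{A_n}$ have, for large $n$, local
minimizers $\theta_n$ with $\lim_{n\to\infty}\theta_n=\theta^*$, and
\item\label{it:flow} for every regular smoothing $(A_n)$ and all gradient flows $\Theta^n$ of
$\cL_{A_n}$ with $\Theta^n_0\in U$,
\[ \lim_{n\to\infty}\ \limsup_{t\to\infty}\|\Theta^n_t-\theta^*\|=0 . \]
\end{enumerate}
\end{theorem}

The ANN \eqref{eq:net1} is fully connected with architecture $(2,1,2,1)$, and all its weights and
biases are trained. The objective \eqref{eq:risk1} is of the form treated in
\cite[Theorem~1.1]{DDJW}. The data, the point $\theta^*$, the set $U$, and the gap $\Delta$ are fixed
before the smoothing is chosen. Since the sets of data and of initial values are open, a small random
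perturbation of either does not remove the effect. Every limiting Fr\'echet subgradient is a Clarke
subgradient, so $\theta^*$ is not critical in the sense of \cite{DDJW} either.

Item~\ref{it:min} puts no restriction on $A_n'$ near the origin. The derivative may be negative, may
oscillate, may blow up with $n$, and may pass from $0$ to $1$ across arbitrarily many length scales.
Condition \eqref{eq:regular} in item~\ref{it:flow} holds whenever $A_n'$ is a distribution function,
as for softplus, the Huber smoothing, and mollification by a probability density. It also holds for
$A_n(t)=A(nt)/n$ with $A$ equal to GELU or SiLU. The sequence constructed for the ReLU in
\cite[Proposition~2.3]{DDJW} is a smoothing for every cutoff function. It is regular for the cutoff
$3r^2-2r^3$, for which the derivative on the transition interval is $6r+3r^2-8r^3$, $r\in[0,1]$.

The mechanism is as follows. At $\theta^*$ two inputs lie on the kink of the first neuron. Call their
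preactivations $u$ and $v$. To first order and up to constants, the objective is
\begin{equation}\label{eq:model}
 A(z)-A(\zeta)-4A(u)+4A(v)-4.9u-0.1v-0.5b,\qquad z=b+20A(u),\quad \zeta=b+20A(v).
\end{equation}
For the ReLU this decreases in $b$, except in the window $\zeta<0<z$, where it increases. The flow
closes the window by moving $u$ and $v$ to the kink, and then passes. For a $C^1$ activation, $u$ and
$v$ come to rest where $A'$ takes two different values, and hence at two different points. The window
stays open. We show that it always remains wide enough, compared with the relevant transition zone of
$A$, to form a barrier.

Weight decay is not the cause of the stalling. In Theorem~\ref{thm:plain} we obtain stalling for
arbitrarily long times with the plain squared error. All our results use the same function $A_n$ in
every hidden layer, as \cite{DDJW} does, and the dynamical results concern continuous time. We do not
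estimate how often such traps occur in large ANNs.

\subsection{Related results in the literature}

The approximation approach of \cite{DDJW} goes back to \cite{CJRR}. Other results that identify the
output of backpropagation as a Clarke subgradient for ANNs with biases can be found in
\cite{LPA,PCL}. For general programs, automatic differentiation can have artificial critical points,
but Bolte and Pauwels \cite{BP} showed that the usual methods avoid them with probability one. Our
examples behave in the opposite way: backpropagation for the ReLU returns a subgradient everywhere,
and the false critical point created by smoothing attracts an open set.

In optimization, a smoothing is called gradient consistent if limits of its gradients along
convergent sequences of points are Clarke subgradients. Sufficient conditions for composite
max-functions are given by Chen \cite{Chen} and by Burke, Hoheisel, and Kanzow \cite{BHK}. The
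closest general result is due to Schechtman \cite{Sch}. For definable, uniformly Lipschitz families
he shows that the limits of the gradients form a conservative field, so that consistency holds on an
open dense set, and he points out that this field can be larger than the subdifferential. Failures for
redundant formulas such as $2t_+-(2t)_+$ are elementary. They do not decide what happens for an ANN,
where each neuron has its own trainable bias, nor whether training ever meets the exceptional set.
Theorem~\ref{thm:main} shows that it does, robustly in the data and the initial value. We know of no
earlier example of this kind, nor of one that applies to all smoothings simultaneously.

\subsection{Outline of this article}

In Section~\ref{sec:local} we analyze small perturbations of the model \eqref{eq:model}. In
Section~\ref{sec:realize} we realize this model by training problems and prove
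Theorems~\ref{thm:main} and~\ref{thm:plain}. In Section~\ref{sec:depth} we treat ANNs with one hidden
layer and approximating sequences that are not smoothings.

\section{Analysis of a local model for the objective function}\label{sec:local}

The main results of this section are Proposition~\ref{prop:min}, which constructs local minimizers by
a supporting line argument, and Proposition~\ref{prop:trap}, which constructs an invariant region for
the smoothed flow. We use the following standard facts about a locally Lipschitz function $F$.
\begin{itemize}
\item The map $\partial F$ is upper semicontinuous with compact convex values. The set
$\partial F(\theta)$ is the convex hull of the limits of $\nabla F(\theta_i)$ over sequences
$\theta_i\to\theta$ of points of differentiability outside any given null set
\cite[Section~2.1 and Theorem~2.5.1]{Clarke}.
\item If $F$ is semialgebraic, then every gradient flow satisfies
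$\frac{d}{dt}F(\Theta_t)=-\|\dot\Theta_t\|^2$ for almost all $t$. This follows from the chain rule in
\cite[Theorem~5.8]{DDKL}.
\end{itemize}

\subsection{Framework for the local model}

Throughout, $s=0.08$ and $\eps>0$ is a sufficiently small absolute constant. The constants in
$O(\cdot)$ are absolute.

\begin{setting}\label{set}
Let $k\in\N$, write $\vt=(u,v,b,\omega)\in\R^3\times\R^k$ and $m=\omega_1$, and let
$\vt^*=(0,0,0,\omega^*)$. Let $\Gamma$ be a symmetric matrix with
$\|\Gamma-\operatorname{diag}(2,2,1,\dots,1)\|<\eps$. Let $V\subseteq\R^{3+k}\times\R^4$ be an open
convex neighborhood of $(\vt^*,0)$, and let $\Phi_0\in C^1(V,\R)$ satisfy
\begin{equation}\label{eq:nominal}
\begin{gathered}
 \sup\nolimits_{(\vt,p)\in V}\bigl(\|\nabla\Phi_0(\vt,p)-\mathbf n\|+|m-20|+\|p\|\bigr)<\eps,\\
 \text{where}\quad\mathbf n=(-4.9,\,-0.1,\,-0.5,\,0,\dots,0;\ -4,\,4,\,1,\,-1).
\end{gathered}
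\end{equation}
Assume that $\psi(\omega)=\Phi_0((0,0,0,\omega),0)$ has a local minimum at $\omega^*$. Let $(A_n)$ be
a smoothing, and let $\Phi_n(\vt,p)$, $e_n(\omega)$, $\tilde e_n(\omega)$, $n\in\N$, be $C^1$
functions such that $\Phi_n-\Phi_0$, $e_n$, $\tilde e_n$, and their gradients tend to $0$ uniformly
on $V$. Put $e_0=\tilde e_0=0$, and for $n\ge0$ let
\begin{gather*}
 z_n=b+mA_n(u)+e_n(\omega),\qquad \zeta_n=b+mA_n(v)+\tilde e_n(\omega),\\
 f_n(\vt)=\Phi_n\bigl(\vt,A_n(u),A_n(v),A_n(z_n),A_n(\zeta_n)\bigr).
\end{gather*}
\end{setting}

In what follows $B$ is any sufficiently small closed ball centered at $\vt^*$. How small it has to be
depends only on $\Phi_0$, $V$, and $\vt^*$. For large $n$ the function $f_n$ is defined on a
neighborhood of $B$, and $(f_n,z_n,\zeta_n)\to(f_0,z_0,\zeta_0)$ uniformly on $B$.

We write $a_u,a_v,a_z,a_\zeta$ for the values of $A_n'$ at $u,v,z_n,\zeta_n$. Let $n=0$ or let $n$ be
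large. At all points of $B$ where these four numbers exist and lie in $[-10,10]$, the chain rule gives
\begin{equation}\label{eq:grad}
\begin{aligned}
 \partial_uf_n&=(20a_z-4)a_u-4.9+O(\eps),&\qquad \partial_bf_n&=a_z-a_\zeta-0.5+O(\eps),\\
 \partial_vf_n&=(4-20a_\zeta)a_v-0.1+O(\eps),& \nabla_\omega f_n&=O(\eps).
\end{aligned}
\end{equation}

\subsection{Properties of the ReLU objective}

\begin{lemma}\label{lem:noncrit}
Assume Setting~\ref{set}. Then $0\notin\partial f_0(\vt^*)$.
\end{lemma}

\begin{proof}
Outside a null set, $u,v,z_0,\zeta_0$ are non-zero. There $a_u,a_v,a_z,a_\zeta\in\{0,1\}$, and
\eqref{eq:grad} gives
\[ 20\,\partial_bf_0-\partial_uf_0=20(a_z-a_\zeta)-(20a_z-4)a_u-5.1+O(\eps). \]
If $u>0$, this equals $-20a_\zeta-1.1+O(\eps)$. If $u<0$, then $z_0=b\le\zeta_0$, so $a_z\le a_\zeta$
and the expression is at most $-5.1+O(\eps)$. In both cases it is at most $-1$. This linear inequality
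passes to limits and convex combinations, and hence to $\partial f_0(\vt^*)$.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $F\colon\R^d\to\R$ be locally Lipschitz and semialgebraic with $0\notin\partial F(\theta^*)$. Then
there are $T,\Delta>0$ and a neighborhood $W$ of $\theta^*$ such that every gradient flow with
$\Theta_0\in W$ satisfies $F(\Theta_t)\le F(\theta^*)-\Delta$ for all $t\ge T$.
\end{lemma}

\begin{proof}
There are $\rho,C_1,C_2>0$ such that all subgradients at points within distance $2\rho$ of $\theta^*$
have norm in $[C_1,C_2]$. A flow starting within distance $\rho$ stays within distance $2\rho$ until
$T=\rho/C_2$. By then $F$ has decreased by at least $2\Delta:=C_1^2T$, and $F$ never increases along
the flow. Take $W=\{\theta:\|\theta-\theta^*\|<\rho,\ F(\theta)<F(\theta^*)+\Delta\}$.
\end{proof}

Although $\vt^*$ is not critical, it minimizes $f_0$ on one side of the kink $\zeta_0=0$.

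\begin{lemma}\label{lem:growth}
Assume Setting~\ref{set}. Then for $\kappa\in\{0,s\}$ and $\vt\in B$ we have
\begin{equation}\label{eq:growth}
 \Phi_0\bigl(\vt,u_+,v_+,(z_0)_+,\kappa\zeta_0\bigr)\ge\psi(\omega)+\tfrac1{20}(|u|+|v|+|z_0|).
\end{equation}
In particular, $f_0\ge f_0(\vt^*)$ on $B\cap\{\zeta_0\le0\}$, with equality only if $u=v=b=0$ and
$\psi(\omega)=\psi(\omega^*)$.
\end{lemma}

\begin{proof}
Apply the mean value theorem on the segment from $((0,0,0,\omega),0)$ to the argument of $\Phi_0$ in
\eqref{eq:growth}, and insert $b=z_0-mu_+$ and $\zeta_0=z_0-mu_++mv_+$. Up to an error
$O(\eps)(|u|+|v|+|z_0|)$, the left side of \eqref{eq:growth} minus $\psi(\omega)$ equals
\[ \bigl[(6+20\kappa)u_+-4.9u\bigr]+\bigl[(4-20\kappa)v_+-0.1v\bigr]
 +\bigl[(z_0)_+-(0.5+\kappa)z_0\bigr]. \]
This is at least $0.1(|u|+|v|+|z_0|)$, which proves \eqref{eq:growth}. For $\kappa=0$ and
$\zeta_0\le0$ the left side of \eqref{eq:growth} is $f_0(\vt)$. Since
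$\psi(\omega)\ge\psi(\omega^*)=f_0(\vt^*)$ on $B$, the last claim follows.
\end{proof}

\subsection{Local minimizers for arbitrary smoothings}

\begin{prop}\label{prop:min}
Assume Setting~\ref{set}, assume $e_n=\tilde e_n=0$ for all $n$, and assume that the local minimum of
$\psi$ at $\omega^*$ is strict. Then for large $n$ there are local minimizers $\vt_n$ of $f_n$ with
$\vt_n\to\vt^*$.
\end{prop}

\begin{proof}
\emph{Step 1: a majorant.} Let $\tau_n$ minimize $A_n(t)-st$ over $[-1,1]$. Uniform convergence gives
$\tau_n\to0$, so $A_n'(\tau_n)=s$ for large $n$. The line $l_n(t)=A_n(\tau_n)+s(t-\tau_n)$ lies below
$A_n$ on $[-1,1]$. Define
\[ g_n(\vt)=\Phi_n\bigl(\vt,A_n(u),A_n(v),A_n(z_n),l_n(\zeta_n)\bigr). \]
For large $n$ the function $\Phi_n$ decreases in its last argument. Hence
\begin{equation}\label{eq:major}
 f_n\le g_n\ \text{ on }B,\qquad f_n=g_n\ \text{ on }B\cap\{\zeta_n=\tau_n\}.
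\end{equation}
The functions $g_n$ converge uniformly on $B$ to the left side of \eqref{eq:growth} with $\kappa=s$,
whose only minimizer on $B$ is $\vt^*$. Thus minimizers $\hat\vt_n$ of $g_n$ on $B$ converge to
$\vt^*$.

\emph{Step 2: for large $n$ we have $\zeta_n(\hat\vt_n)<\tau_n$.} Replace the coordinate $b$ by
$z=z_n$, so that
\[ b=z-mA_n(u),\qquad \zeta_n=z-m\bigl(A_n(u)-A_n(v)\bigr). \]
For fixed $\omega$, the argument of $\Phi_n$ in $g_n$ is an affine function of the six quantities
$u$, $v$, $z$, $A_n(u)$, $A_n(v)$, $A_n(z)$. Regarded as a function of six independent variables,
$g_n$ is therefore $C^1$ on a convex set, and up to $O(\eps)$ its partial derivatives are, in this
order,
\begin{equation}\label{eq:six}
 -4.9,\quad-0.1,\quad-0.58,\quad7.6,\quad2.4,\quad1 .
\end{equation}
Now let $u,v,z$ denote the coordinates of $\hat\vt_n$, and write $\tau=\tau_n$. Attach to these four
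numbers the slopes
\[ \sigma_v=\tfrac{0.1}{2.4}\ <\ \sigma_\tau=0.08\ <\ \sigma_z=0.58\ <\ \sigma_u=\tfrac{4.9}{7.6}. \]
We claim that for all $\alpha,\alpha'$ among $v,\tau,z,u$,
\begin{equation}\label{eq:contact}
 A_n'(\alpha)=\sigma_\alpha+O(\eps),\qquad
 A_n(\alpha')-A_n(\alpha)\ge\bigl(\sigma_\alpha+O(\eps)\bigr)(\alpha'-\alpha).
\end{equation}
For $\alpha=\tau$ this holds without error terms, by the choice of $\tau$. For the other three, the
first relation is the first order condition at the interior minimizer $\hat\vt_n$. For the second,
change the coordinate $\alpha$ of $\hat\vt_n$ to the value $\alpha'$. All four numbers tend to $0$, so
the new point lies in $B$, and $g_n$ has not decreased. The mean value theorem in the six variables
and \eqref{eq:six} give the inequality.

Adding the inequalities for $(\alpha,\alpha')$ and $(\alpha',\alpha)$ yields
$(\sigma_{\alpha'}-\sigma_\alpha+O(\eps))(\alpha'-\alpha)\ge0$. The four numbers are distinct, because
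$A_n'$ takes different values at them. Hence $v<\tau<z<u$. Now \eqref{eq:contact} gives
$A_n(\tau)>A_n(v)$ and $A_n(u)-A_n(\tau)\ge s(u-\tau)$. As $ms>1$, we conclude that
\[ \zeta_n(\hat\vt_n)=z-m\bigl(A_n(u)-A_n(v)\bigr)<u-ms(u-\tau)<\tau . \]

\emph{Step 3: conclusion.} Minimize $f_n$ over the compact set $B\cap\{\zeta_n\le\tau_n\}$, which
contains $\hat\vt_n$. At every point of $B$ with $\zeta_n=\tau_n$, \eqref{eq:major} gives
$f_n=g_n\ge g_n(\hat\vt_n)\ge f_n(\hat\vt_n)$. By Step~2 the minimum is therefore attained at some
$\vt_n$ with $\zeta_n(\vt_n)<\tau_n$. Since $f_n(\vt_n)\le f_n(\hat\vt_n)\to f_0(\vt^*)$, every
accumulation point of $(\vt_n)$ satisfies $\zeta_0\le0$ and $f_0\le f_0(\vt^*)$. By
Lemma~\ref{lem:growth} it equals $\vt^*$. So $\vt_n\to\vt^*$, and for large $n$ the point $\vt_n$ is
interior to the set over which it minimizes $f_n$.
\end{proof}

\subsection{A trapping region for regular smoothings}

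Let the smoothing be regular. For $\kappa\in(0,1)$ and large $n$, let $\tau_n(\kappa)$ be the smallest
point at which $A_n'=\kappa$. By \eqref{eq:regular} we have $A_n'\le\kappa$ to its left and
$A_n'\ge\kappa$ to its right. Moreover, $\tau_n(\kappa)$ is strictly increasing in $\kappa$ and tends
to $0$ as $n\to\infty$. Let $\sigma\in(0.6,0.61)$ solve
\begin{equation}\label{eq:sigma}
 9.8-(40\sigma-8)\sigma=10^{-3},
\end{equation}
and define
\[ I_n=[\tau_n(10^{-4}),\tau_n(s)],\qquad
 R_n=\{\vt\in B:\ z_n\le\tau_n(\sigma)\le u,\ v\in I_n\}. \]

\begin{prop}\label{prop:trap}
Assume Setting~\ref{set} with a regular smoothing, and assume that for large $n$
\begin{equation}\label{eq:tail}
 \tilde e_n-e_n\le\tfrac12\bigl(\tau_n(\sigma)-\tau_n(s)\bigr)\qquad\text{on }B .
\end{equation}
Then every neighborhood of $\vt^*$ contains a non-empty open set $U\subseteq B$, not depending on
$(A_n,\Phi_n,e_n,\tilde e_n)_{n\in\N}$, with the following property. For all large $n$, every solution
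$\vt\colon[0,T']\to B$ of $\dot\vt=-\Gamma\nabla f_n(\vt)$ with $\vt(0)\in U$ satisfies
$\zeta_n(\vt(t))\le\tau_n(s)$ for $0\le t\le T'$ and $\vt(t)\in R_n$ for $1\le t\le T'$.
\end{prop}

\begin{proof}
\emph{Step 1: $\zeta_n\le\tau_n(s)$ on $R_n$.} At a point of $R_n$ we have $A_n'>0$ on $[v,u]$ and
$A_n'\ge s$ on the subinterval $[\tau_n(s),\tau_n(\sigma)]$. With \eqref{eq:tail} and $ms\ge\frac32$
this gives
\[ \zeta_n=z_n-m\bigl(A_n(u)-A_n(v)\bigr)+\tilde e_n-e_n
 \le\tau_n(\sigma)-\bigl(ms-\tfrac12\bigr)\bigl(\tau_n(\sigma)-\tau_n(s)\bigr)\le\tau_n(s). \]

\emph{Step 2: the velocities.} By \eqref{eq:grad}, the speed $\|\dot\vt\|$ is at most an absolute
constant $C\ge1$, and
\begin{align*}
 \dot u&=9.8-(40a_z-8)a_u+O(\eps),\\
 \dot v&=0.2-(8-40a_\zeta)a_v+O(\eps),\\
 \dot z_n&=0.5-a_z+a_\zeta+20a_u\bigl(9.8-(40a_z-8)a_u\bigr)+O(\eps).
\end{align*}
If $\zeta_n\le\tau_n(s)$, then $a_\zeta\in[-10,s]$ and $8-40a_\zeta\in[4.8,408]$. In that case
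\begin{equation}\label{eq:v}
 \dot v\le-0.1\ \text{ if }v\ge\tau_n(s),\qquad \dot v\ge0.1\ \text{ if }v\le\tau_n(10^{-4}).
\end{equation}

\emph{Step 3: invariance of $R_n$.} Consider a point of $R_n$. By Step~1 and \eqref{eq:v}, $\dot v$
points strictly inward at both ends of $I_n$. If $u=\tau_n(\sigma)$, then $a_u=\sigma$ and
$a_z\le\sigma$, so $\dot u\ge10^{-3}+O(\eps)>0$ by \eqref{eq:sigma}. If $z_n=\tau_n(\sigma)$, then
$a_z=\sigma\le a_u$ and $a_\zeta\le s$. The function $a\mapsto a(9.8-(40\sigma-8)a)$ decreases on
$[\sigma,\infty)$, so
\[ \dot z_n\le0.5-\sigma+0.08+20\sigma\cdot10^{-3}+O(\eps)\le-0.007+O(\eps)<0 . \]
Every active constraint thus has a strictly inward derivative. As solutions are $C^1$, a solution in
$B$ that has reached $R_n$ stays there.

\emph{Step 4: entering $R_n$.} For small $\eta>0$ the point $\vt^\circ=(\eta,0,-40\eta,\omega^*)$
satisfies $u>0$, $z_0<0$, and $\zeta_0<0$. Choose $\rho\in(0,1)$ such that these inequalities hold on
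the closed ball $B^\circ$ of radius $2\rho$ around $\vt^\circ$, and such that $B^\circ$ lies in $B$ and
in the given neighborhood. Put $T_0=\rho/C<1$, and let $U$ be the open ball of radius $T_0/20$ around
$\vt^\circ$.

For large $n$ we have $z_n<\tau_n(\sigma)<u$ and $\zeta_n<\tau_n(s)$ on $B^\circ$, and
$\operatorname{dist}(v,I_n)<T_0/10$ on $U$. A solution starting in $U$ stays in $B^\circ$ up to time
$T_0$. By \eqref{eq:v} its coordinate $v$ reaches $I_n$ before that time, and at that moment the
solution is in $R_n$. Steps~1 and~3 finish the proof.
\end{proof}

\begin{lemma}\label{lem:crit}
Assume Setting~\ref{set} with a regular smoothing, and let $\vt_n\in R_n$ satisfy
$\nabla f_n(\vt_n)=0$. Then every accumulation point of $(\vt_n)$ has the form $(0,0,0,\bar\omega)$
with $\nabla\psi(\bar\omega)=0$.
\end{lemma}

\begin{proof}
Pass to a convergent subsequence. At the limit we have $v=0$, $z_0\le0\le u$, and $\zeta_0=z_0-mu$. If
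$z_0<0$, then $a_z,a_\zeta\to0$, so $\partial_bf_n(\vt_n)=-0.5+O(\eps)$ for large $n$. If $u>0$, then
$a_u\to1$ and $a_\zeta\to0$, so $(\partial_uf_n-20\,\partial_bf_n)(\vt_n)=1.1+O(\eps)$ for large $n$.
Both are impossible. Hence $u=v=b=0$ at the limit. Finally, at $\vt_n$,
\[ 0=\nabla_\omega f_n=\nabla_\omega\Phi_n
 +O\bigl(|A_n(u)|+|A_n(v)|+\|\nabla e_n\|+\|\nabla\tilde e_n\|\bigr), \]
and the right side converges to $\nabla\psi(\bar\omega)$.
\end{proof}

\section{Training problems that realize the local model}\label{sec:realize}

In both constructions of this section we first choose the parameter vector. We then choose the labels
so that the residuals produce the vector $\mathbf n$ in \eqref{eq:nominal}. Nondegeneracy in the
remaining directions makes the constructions stable under changes of the data.

\subsection{Least squares with weight decay}

\begin{lemma}\label{lem:real1}
Consider \eqref{eq:net1} and \eqref{eq:risk1} with $\lambda>0$ sufficiently small. For all data sets in
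a non-empty open set there is a linear isomorphism $J$ of $\R^{10}$ such that, for every smoothing, the
functions $f_n=(9.6\lambda)^{-1}\cL_{A_n}\circ J^{-1}$ satisfy Setting~\ref{set} with
$\Gamma=JJ^\top$, $e_n=\tilde e_n=0$, and $\nabla^2\psi(\omega^*)$ positive definite. Here $\Phi_0$,
$V$, and $\vt^*$ do not depend on the smoothing.
\end{lemma}

\begin{proof}
\emph{Step 1: the reference problem.} Let $\bar\theta$ be given by
\[ w=(0,\sqrt{464}),\quad\beta=0,\quad(m,b)=(20,0),\quad(m',b')=(-8,6),\quad
 (c,c',c_0)=(20,10,0.24). \]
Let $x_j=(\xi_j,h_j/\sqrt{464})$ and $y_j=\cN^{\bar\theta}_{A_0}(x_j)-\lambda r_j$, where
\[
\begin{array}{c|cccccc}
 j&1&2&3&4&5&6\\\hline
 \xi_j&1&-1&0&0&0&0.16\\
 h_j&0&0&0.25&0.5&1&4\\
 r_j&0.48&-0.48&-4.4&3.8&1.08&-0.72
\end{array}
\]
For these and all nearby data define $J\theta=(u,v,b,\omega)$ by
\begin{equation}\label{eq:J}
 u=\langle w,x_1\rangle+\beta,\qquad v=\langle w,x_2\rangle+\beta,\qquad
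 \omega=(m,w_2,m',b',c,c',c_0).
\end{equation}
For the reference data, $JJ^\top=\operatorname{diag}(2,2,1,\dots,1)$. For $n\ge0$ let
$9.6\lambda\,\Phi_n(\vt,p)$ be the expression \eqref{eq:risk1} with $A=A_n$, in which the outputs for
$j=1,2$ are replaced by
\[ c\,p_{j+2}+c'A_n(m'p_j+b')+c_0 . \]
Then $f_n$ has the form required in Setting~\ref{set}. At $(J\bar\theta,0)$ every argument of $A_0$
that remains in $\Phi_0$ is non-zero. Indeed, the first neuron and the neuron with weight $m$ are
active for $j\ge3$, and the neuron with weight $m'$ has preactivations $6,6,4,2,-2,-26$. Hence on a
fixed neighborhood of this point $\Phi_0$ is smooth, also as a function of the data, and
$\Phi_n\to\Phi_0$ in $C^1$.

\emph{Step 2: the gradient.} We have $r_1+r_2=0$ and
\[ r_3+r_4=-0.6,\quad r_5+r_6=0.36,\quad r_3h_3+r_4h_4=0.8,\quad r_5h_5+r_6h_6=-1.8 . \]
The partial derivatives of $9.6\,\Phi_0$ at $(J\bar\theta,0)$ with respect to the original parameters
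are therefore
\begin{align*}
 \beta&:\ 320(-0.6)+400(0.36)=-48,& w_1&:\ 400(-0.72)(0.16)=-46.08,\\
 b&:\ 20(-0.24)=-4.8,& w_2&:\ \tfrac{320(0.8)+400(-1.8)}{\sqrt{464}}+\sqrt{464}=0,\\
 m&:\ 20(-1)+20=0,& c&:\ 20(-1)+20=0,\\
 m'&:\ 10(0.8)-8=0,& c'&:\ 6(-0.6)-8(0.8)+10=0,\\
 b'&:\ 10(-0.6)+6=0,& c_0&:\ -0.24+0.24=0 .
\end{align*}
The gradient with respect to $p$ is $0.48\,(-80,80,20,-20)$. Since
$\partial_u=\frac12(\partial_\beta+\partial_{w_1})$ and
$\partial_v=\frac12(\partial_\beta-\partial_{w_1})$, we obtain
$\nabla\Phi_0(J\bar\theta,0)=\mathbf n$.

\emph{Step 3: the Hessian.} On $\{u=v=b=0\}=\{w_1=\beta=b=0\}$ use the local coordinates
\[ \pi=(c_0,\ cmw_2,\ c'b',\ c'm'w_2),\qquad\varsigma=(\ln w_2,\ \ln c,\ \ln c'). \]
With $\eta_j=h_j/\sqrt{464}$, the outputs are
$\pi_1+\pi_2\eta_j+\mathbf 1_{\{j\le4\}}(\pi_3+\pi_4\eta_j)$. They depend linearly and injectively on
$\pi$. So the squared error has Hessian $\operatorname{diag}(Q,0)$ with $Q$ positive definite. Let $M$
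be the Hessian of $\frac12\|\theta\|^2$ at $\bar\theta$ in these coordinates. For fixed $\pi$, the
function $\|\theta\|^2$ is $e^{2\varsigma_1}+e^{2\varsigma_2}+e^{2\varsigma_3}$ plus nonnegative
multiples of exponentials of linear forms in $\varsigma$. Hence the block $M_{\varsigma\varsigma}$ is
positive definite.

Neither $Q$ nor $M$ depends on $\lambda$. The Schur complement of $\lambda M_{\varsigma\varsigma}$ in
$\operatorname{diag}(Q,0)+\lambda M$ tends to $Q$ as $\lambda\to0$, so the full Hessian is positive
definite for small $\lambda$. By Step~2 we are at a critical point of $\psi$, where this property does
not depend on the coordinates.

\emph{Step 4: nearby data.} Fix such a $\lambda$. By the implicit function theorem, for nearby data
$\psi$ has a critical point $\omega^*$ with positive definite Hessian, which depends continuously on
the data. For data close enough to the reference data, the condition on $\Gamma$ holds, and
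\eqref{eq:nominal} holds on a small ball $V$ around $(\vt^*,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the data sets of Lemma~\ref{lem:real1} and put $\theta^*=J^{-1}\vt^*$. Item~\ref{it:min} follows
from Proposition~\ref{prop:min}. The function $\cL_{A_0}$ is locally Lipschitz and semialgebraic.
Lemmas~\ref{lem:noncrit} and~\ref{lem:escape} thus give item~\ref{it:relu} for every set $U$ contained
in a certain neighborhood $W$ of $\theta^*$.

For item~\ref{it:flow} we identify $\theta$ with $J\theta$. After a constant rescaling of time,
gradient flows of $\cL_{A_n}$ solve $\dot\vt=-\Gamma\nabla f_n(\vt)$. Take $B$ so small that, on its
projection to $\R^k$, the point $\omega^*$ is the only critical point and the only minimizer of
$\psi$. By Lemma~\ref{lem:growth} there is $\eta>0$ such that $f_0\ge f_0(\vt^*)+3\eta$ at all boundary
points of $B$ with $\zeta_0\le0$. By compactness and uniform convergence, for large $n$,
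\begin{equation}\label{eq:barrier}
 f_n>f_0(\vt^*)+2\eta\quad\text{at all boundary points of $B$ with }\zeta_n\le\tau_n(s).
\end{equation}
Condition \eqref{eq:tail} holds trivially. Let $U$ be given by Proposition~\ref{prop:trap} inside
$W\cap\{f_0<f_0(\vt^*)+\eta\}$. This set does not depend on the smoothing.

Let $n$ be large. Since $f_n$ does not increase along $\Theta^n$, Proposition~\ref{prop:trap} and
\eqref{eq:barrier} show that $\Theta^n$ never reaches the boundary of $B$. It therefore eventually
stays in the compact set $R_n$. The function $t\mapsto\nabla f_n(\Theta^n_t)$ is uniformly continuous
and square integrable, so it tends to $0$. Thus all accumulation points of $\Theta^n$ as $t\to\infty$
are critical points of $f_n$ in $R_n$. By Lemma~\ref{lem:crit}, every sequence of such points converges
to $\vt^*$ as $n\to\infty$. This proves item~\ref{it:flow}.
\end{proof}

\subsection{Least squares without regularization}

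We now use the fully connected architecture $(2,2,2,1)$. Its parameter $\theta\in\R^{15}$ consists of
the coefficients of two affine functions $\ell_1,\ell_2\colon\R^2\to\R$ and of the nine numbers in
\begin{equation}\label{eq:net2}
 \cN_A^\theta(x)=c\,A(mh_1+m_2h_2+b)+c'A(m'h_1+m_2'h_2+b')+c_0,\qquad h_i=A(\ell_i(x)).
\end{equation}

\begin{theorem}\label{thm:plain}
Let $\cL_A(\theta)=\frac12\sum_{j=1}^{17}(\cN_A^\theta(x_j)-y_j)^2$ with $\cN_A^\theta$ as in
\eqref{eq:net2}. There is a non-empty open set of data sets, for each of which there exist
$\theta^*\in\R^{15}$, a non-empty open set $U\subseteq\R^{15}$, and $T,\Delta>0$ such that
item~\ref{it:relu} of Theorem~\ref{thm:main} and the following statement hold. Let $(A_n)$ be a regular
smoothing which either consists of nondecreasing functions or has the form $A_n(t)=A(nt)/n$ with
$\lim_{t\to-\infty}A(t)=0$. Then all gradient flows $\Theta^n$ of $\cL_{A_n}$ with $\Theta^n_0\in U$
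satisfy
\[ \liminf_{n\to\infty}\cL_{A_n}(\Theta^n_t)=\liminf_{n\to\infty}\cL_{A_0}(\Theta^n_t)
 \ge\cL_{A_0}(\theta^*)\qquad\text{for every }t\ge0 . \]
In particular, for a fixed initial value in $U$, no subsequence of $(\Theta^n)$ converges pointwise to
a gradient flow of $\cL_{A_0}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the inputs.} Write $x=(x^{(1)},x^{(2)})$, and let $\bar\theta$ be given by
\begin{gather*}
 \ell_1(x)=x^{(2)},\qquad\ell_2(x)=-x^{(1)}-2,\qquad(c,c',c_0)=(1,1,0),\\
 (m,m_2,b)=(20,-20,0),\qquad(m',m_2',b')=(-4,-4,4).
\end{gather*}
Let $x_1=(1,0)$ and $x_2=(-1,0)$. Consider the five points of the input plane at which
$(\ell_1,\ell_2)$ equals $(-1,2)$, $(-1,\frac12)$, $(\frac14,\frac12)$, $(\frac12,\frac14)$, and
$(\frac12,-1)$. No preactivation of $\bar\theta$ vanishes at these points. Let $x_3,\dots,x_{17}$
consist of three affinely independent points close to each of them. The map
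$E(\theta)=(\cN^\theta_{A_0}(x_j))_{j=3}^{17}$ is smooth near $\bar\theta$.

For $\varsigma\in\R^4$, a \emph{rescaling} multiplies the incoming weights and the bias of the $i$-th
hidden neuron by $e^{\varsigma_i}$ and its outgoing weights by $e^{-\varsigma_i}$. This leaves
$\cN^\theta_{A_0}$ unchanged. Near $\bar\theta$, every parameter is, uniquely and smoothly, a rescaling
of a point of the affine space
\[ \Sigma=\{\partial_2\ell_1=1,\ \partial_1\ell_2=-1,\ c=c'=1\}. \]
For $\theta\in\Sigma$ near $\bar\theta$, the vector $E(\theta)$ determines linearly the affine
functions $P_0,\dots,P_4$ with which $\cN^\theta_{A_0}$ agrees near the five points. They satisfy
\begin{gather*}
 P_0=c_0,\qquad P_2-P_1=m'\ell_1,\qquad P_3-P_4=(m_2+m_2')\ell_2,\\
 P_1-P_0=m_2'\ell_2+b',\qquad P_3-P_2=m\ell_1+m_2\ell_2+b .
\end{gather*}
The first line determines $c_0,m',\ell_1,\ell_2$ smoothly, and the second line then determines the
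remaining parameters smoothly. So $E|_\Sigma$ is an immersion at $\bar\theta$, and the kernel of
$DE(\bar\theta)$ is the tangent space of the rescaling orbit.

\emph{Step 2: the labels.} Define $J$ as in \eqref{eq:J}: let $u=\ell_1(x_1)$ and $v=\ell_1(x_2)$, and
let $\omega\in\R^{12}$ consist of $m$, of $\partial_2\ell_1$, and of the ten parameters other than
$m$, $b$, and the coefficients of $\ell_1$. Again $JJ^\top=\operatorname{diag}(2,2,1,\dots,1)$. The
functions $u,v,b$ vanish on the rescaling orbit of $\bar\theta$. By Step~1 there are thus
$r_3,\dots,r_{17}\in\R$ with
\[ \textstyle\sum_{j=3}^{17}r_j\,dE_j(\bar\theta)=-4.9\,du-0.1\,dv-0.5\,db . \]
Put $r_1=1$, $r_2=-1$, and $y_j=\cN^{\bar\theta}_{A_0}(x_j)-\delta r_j$ with $\delta>0$. Let
$\delta\,\Phi_n$ be $\cL_{A_n}$ with the outputs for $j=1,2$ replaced by
\[ c\,p_{j+2}+c'A_n\bigl(m'p_j+m_2'A_n(\ell_2(x_j))+b'\bigr)+c_0, \]
and let $e_n=m_2A_n(\ell_2(x_1))$ and $\tilde e_n=m_2A_n(\ell_2(x_2))$. Then
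$f_n=\delta^{-1}\cL_{A_n}\circ J^{-1}$. At $\bar\theta$ we have $\ell_2(x_1)=-3$ and $\ell_2(x_2)=-1$.
Hence all remaining arguments of the activation stay away from $0$, and the convergence assumptions of
Setting~\ref{set} hold near $(J\bar\theta,0)$.

For $n=0$ and $p=0$ the two replaced outputs coincide, so their contributions to
$\nabla_\vt\Phi_0(J\bar\theta,0)$ cancel. The gradient in $p$ is $(-4,4,1,-1)$. Therefore
$\nabla\Phi_0(J\bar\theta,0)=\mathbf n$. The Hessian of $\psi$ on $\Sigma\cap\{u=v=b=0\}$ has the form
$\delta^{-1}Q+Q'$, where $Q$ and $Q'$ do not depend on $\delta$, and $Q$ is positive definite by
Step~1. Fix $\delta$ so small that this Hessian is positive definite.

The set $\{u=v=b=0\}$ and the function $\psi$ are invariant under rescalings, for all data. Apply the
implicit function theorem on $\Sigma\cap\{u=v=b=0\}$. For all nearby data we obtain
Setting~\ref{set} at a point $\vt^*=J\theta^*$, and near $\omega^*$ the equality
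$\psi=\psi(\omega^*)$ holds only on the rescaling orbit of $\theta^*$. Lemmas~\ref{lem:noncrit}
and~\ref{lem:escape} give item~\ref{it:relu} on a neighborhood $W$ of $\theta^*$.

\emph{Step 3: condition \eqref{eq:tail}.} On $B$ we have $m_2<0$ and
$\ell_2(x_1)<\ell_2(x_2)<-\frac12$. If $A_n$ is nondecreasing, then $\tilde e_n-e_n\le0$. If
$A_n(t)=A(nt)/n$ and $A$ vanishes at $-\infty$, then $\tilde e_n-e_n=o(1/n)$ uniformly on $B$, while
$n(\tau_n(\sigma)-\tau_n(s))$ is a positive constant.

\emph{Step 4: the flow stays in $B$ for a long time.} Let $q_i(\theta)$ be the squared norm of the
incoming weights and the bias of the $i$-th hidden neuron, minus the squared norm of its outgoing
weights. On the rescaling orbit of $\theta^*$, the vector $q=(q_1,\dots,q_4)$ is the gradient of
$\frac12\|\theta\|^2$ with respect to $\varsigma$. This function is strictly convex in $\varsigma$, by
the argument in Step~3 of the proof of Lemma~\ref{lem:real1}. So $q$ is injective on the orbit. Put
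$K=\|q-q(\theta^*)\|^2$. Lemma~\ref{lem:growth} and Step~2 show that
\[ f_0+K>f_0(\vt^*)\qquad\text{on }(B\cap\{\zeta_0\le0\})\setminus\{\vt^*\}. \]
As before, \eqref{eq:barrier} therefore holds with $f_n+K$ in place of $f_n$, for some $\eta>0$ that
does not depend on the smoothing. Let $U$ be given by Proposition~\ref{prop:trap} inside
$W\cap\{f_0+K<f_0(\vt^*)+\eta\}$.

Let $\alpha_{ij}$ be the preactivation of neuron $i$ on the input $x_j$, and let $D_{ij}$ be the
derivative of $\cL_{A_n}$ with respect to the output of this neuron on this input. Along $\Theta^n$ the
chain rule gives
\[ \textstyle\dot q_i=-2\sum_jD_{ij}\bigl(\alpha_{ij}A_n'(\alpha_{ij})-A_n(\alpha_{ij})\bigr). \]
Since $|A_n'|\le10$, the numbers $D_{ij}$ are bounded on $B$ uniformly in $n$, and
$\alpha A_n'(\alpha)-A_n(\alpha)\to0$ locally uniformly. Thus, while $\Theta^n$ is in $B$, the time
derivative of $f_n+K$ is bounded above by a null sequence. By Proposition~\ref{prop:trap} and the
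barrier, the first time at which $\Theta^n$ reaches the boundary of $B$ tends to infinity.

For fixed $t$ and large $n$ we hence have $\Theta^n_t\in B\cap\{\zeta_n\le\tau_n(s)\}$. All
accumulation points of $(\Theta^n_t)_n$ lie in $B\cap\{\zeta_0\le0\}$, where $f_0\ge f_0(\vt^*)$. As
$f_n\to f_0$ uniformly on $B$, the displayed claim follows. The last assertion follows by comparing it
with item~\ref{it:relu} at time $T$.
\end{proof}

\section{The role of the depth and of the approximating sequence}\label{sec:depth}

In this section we use the framework of \cite[Theorem~1.1]{DDJW}. Thus $\cN^\theta_A$ is a fully
connected ANN with biases, and $\cL_A(\theta)=\int H(\cN_A^\theta(x),y,\theta)\,\mu(dx,dy)$, where $H$
is $C^1$ and $\mu$ is a finite measure with compact support. Proposition~\ref{prop:shallow} shows that
items~\ref{it:relu} and~\ref{it:min} of Theorem~\ref{thm:main} cannot hold together with one hidden
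layer. Its proof is the usual averaging argument for mollified functions (see \cite{ENW}), applied in
the direction of the biases. Corollary~\ref{cor:all} covers approximations whose derivatives do not
converge uniformly away from the kink.

\subsection{ANNs with one hidden layer}

\begin{prop}\label{prop:shallow}
Assume that there is one hidden layer, let $(A_n)$ be a smoothing such that each $A_n'$ is a
distribution function, and let $\theta_n\to\theta$. Then all accumulation points of
$\nabla\cL_{A_n}(\theta_n)$ lie in $\partial\cL_{A_0}(\theta)$.
\end{prop}

\begin{proof}
Let $\alpha_i^\theta(x)$ be the hidden preactivations and $h=(A(\alpha_i^\theta(x)))_i$. There are
continuous maps $P,Q_i$, not depending on $A$, such that for all $A\in C^1(\R,\R)$
\[ \textstyle\nabla\cL_A(\theta)
 =\int\bigl[P(\theta,x,y,h)+\sum_iQ_i(\theta,x,y,h)\,A'(\alpha_i^\theta(x))\bigr]\,\mu(dx,dy). \]
With $A_0$ and $\mathbf 1_{(0,\infty)}$ in place of $A$ and $A'$, the right side is $\cG(\theta)$
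\cite[Proposition~2.14]{DDJW}. This vector is a limiting Fr\'echet subgradient of $\cL_{A_0}$ at
$\theta$ \cite[Theorem~3.14]{DDJW}, and hence belongs to $\partial\cL_{A_0}(\theta)$.

The laws with distribution functions $A_n'$ have no atoms and concentrate at $0$. Conditioning them on
slowly shrinking intervals gives probability measures $\nu_n$ on $[-\eta_n,\eta_n]$ with $\eta_n\to0$
and $A_n'(t)=\int\mathbf 1_{(0,\infty)}(t-r)\,\nu_n(dr)+o(1)$, uniformly in $t$. Let $\mathbf e$ have
entries $1$ at the hidden biases and $0$ elsewhere, so that
$\alpha_i^{\theta-r\mathbf e}=\alpha_i^\theta-r$. Uniform continuity of $P$ and $Q_i$ on compact sets
gives
\[ \textstyle\nabla\cL_{A_n}(\theta_n)=\int\cG(\theta_n-r\mathbf e)\,\nu_n(dr)+o(1). \]
The claim follows because $\partial\cL_{A_0}$ is upper semicontinuous with compact convex values.
\end{proof}

\subsection{Arbitrary approximating sequences}

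By the Arzel\`a--Ascoli theorem, every sequence admitted for the ReLU in \cite[Theorem~1.1]{DDJW}
converges locally uniformly. The next result therefore shows that for none of them does the limit of
the gradients remain a subgradient once the parameter may depend on $n$.

\begin{cor}\label{cor:all}
Let $(A_n)\subseteq C^1(\R,\R)$ converge to $A_0$ locally uniformly. Then there are an ANN with at most
two hidden layers, an objective with finitely many data points, and parameters $\theta_n\to\theta$ such
that $\nabla\cL_{A_n}(\theta_n)$ has an accumulation point outside $\partial\cL_{A_0}(\theta)$.
\end{cor}

\begin{proof}
If $(A_n)$ is a smoothing, use Theorem~\ref{thm:main}. Otherwise there are $\eta>0$, $t\ne0$, and,
along a subsequence, points $t_n\to t$ with $|A_n'(t_n)-A_0'(t)|\ge\eta$. Uniform convergence and the
mean value theorem give points $t_n'\to t$ with $A_n'(t_n')\to A_0'(t)$. By the intermediate value
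theorem we may thus assume that $|A_n'(t_n)-A_0'(t)|=\eta$. One hidden neuron, the single input $0$,
and a linear loss give $\cL_A=cA(\beta)+c_0$. The function $\cL_{A_0}$ is smooth near
$(c,\beta)=(1,t)$, and its derivative in $\beta$ at this point differs by $\eta$ from that of
$\cL_{A_n}$ at $(1,t_n)$. These gradients of $\cL_{A_n}$ are bounded, which proves the claim.
\end{proof}

\end{document}
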